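\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\dht}{d_{\mathrm{heat}}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\title{Heat Dimension Without Reach:\\ Sharp Finite-Sample Guarantees on Singular Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heat dimension estimates the local dimension of a point cloud from the scale derivative of a Gaussian kernel sum. Wang, Tian and Coskunuzer bound its error at one scale, on a closed manifold of positive reach, with constants that depend in an unspecified way on the intrinsic dimension, the ambient dimension and the density.

We prove a guarantee at every point of any finite union of compact immersed $C^2$ pieces, at all scales simultaneously. Crossings, junctions, boundaries and mixed dimensions are allowed. The bias, integrated over logarithmic scale, obeys an explicit bound in which reach does not appear. In intrinsic dimension $d$, with expected kernel mass $\mu$ and $\ell=\log(2/\delta)$, the sampling error at a given scale has order
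\[
d\,2^{-d/4}\sqrt{\frac{\ell}{\mu}}+\frac{\ell}{\mu\log(2d)}+\frac d\mu .
\]
The constant is absolute apart from an explicit factor for boundaries and changes of dimension, and a matching lower bound shows that all three terms are needed.

The earlier theorem is a special case. We also obtain a data-driven choice of scale that needs no reach, and show that deleting the self-point lowers the required kernel mass to $e^{-d/2+o(d)}$, which is optimal.
\end{abstract}

\section{Introduction}

The rate at which mass grows around a point reveals the dimension of a set. Measuring mass with a Gaussian kernel gives a smooth version of this principle. For a cloud $x_1,\dots,x_m\in\R^n$ and the point $x=x_1$, the \emph{heat dimension} of Wang, Tian and Coskunuzer~\cite{hfs} is
\[
\dht(x,t)=\frac{2\sum_{j\ge2}u_je^{-u_j}}{1+W(t)},
\qquad u_j=\frac{\|x_j-x\|^2}{4t},
\qquad W(t)=\sum_{j\ge2}e^{-u_j}.
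\]

Theorem~1 of~\cite{hfs} concerns a closed embedded $C^3$ manifold of dimension $d<n$ and reach at least $\tau$. The points $x_2,\dots,x_m$ are drawn from a $C^2$ density with $0<p_{\min}\le p\le p_{\max}$, $\|\nabla p\|\le Lp_{\max}$ and $\|\nabla^2p\|\le L^2p_{\max}$. Put $\mu_0=(m-1)p(x)(4\pi t)^{d/2}$ and $\ell=\log(2/\delta)$. If $t(\tau^{-1}+L)^2\le c$ and $\mu_0\ge C_0\ell$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
|\dht(x,t)-d|\le C_1t(\tau^{-1}+L)^2+C_2\sqrt{\ell/\mu_0}+C_3/\mu_0 .
\end{equation}
All constants may depend on $d$, $n$ and $p_{\max}/p_{\min}$.

This leaves two questions. The first is geometric. Neurons and trees, which motivate the statistic, have junctions and hence zero reach. Even on a smooth manifold, two sheets at distance $h$ make \eqref{eq:old} inapplicable until $m$ is of order $h^{-d}$. What remains true on such sets? The second is statistical. How does the error really depend on $d$, $\mu_0$ and $\delta$, and does a bound survive when the scale is chosen from the data?

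One inequality answers both. A classical monotonicity formula shows that Gaussian mass grows at least like $t^{d/2}$, up to mean-curvature and boundary corrections, however the set folds. So the bias essentially has one sign, and its integral over scales telescopes. The same inequality bounds all moments of the kernel weights, because the $k$-th power of the kernel at scale $t$ is the kernel at scale $t/k$.

The paper makes four contributions:
\begin{itemize}[nosep,leftmargin=*]
\item A \textbf{guarantee without reach}, valid on singular sets and uniform over scales (Theorem~\ref{thm:main}). It contains \eqref{eq:old} (Corollary~\ref{cor:old}).
\item The \textbf{sharp sampling error}, jointly in dimension, kernel mass and confidence (Theorems~\ref{thm:main} and~\ref{thm:lower}).
\item An \textbf{exponential saving from deleting the self-point}, with the optimal exponent (Theorem~\ref{thm:loo}).
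\item A \textbf{scale-selection rule} that recovers $d$ with no lower bound on reach (Corollary~\ref{cor:select}).
\end{itemize}

\section{Related Work}

\noindent\textbf{Gaussian-kernel dimension estimation.}\quad
The population heat dimension is the FLIPD field of Kamkari et al.~\cite{flipd}, a differential form of LIDL~\cite{lidl}. Leung et al.~\cite{leung} proved its convergence on smooth manifolds. Besides~\cite{hfs}, two finite-sample results are close to ours. Andersson~\cite{andersson} proves Bernstein and Berry--Esseen bounds for a two-bandwidth estimator, at interior points near which the support is a single graph. He uses the identity between powers and rescalings of the kernel, and a factor $2^{d/2}$ is already visible in his effective sample size. Seo, Jeong and Kim~\cite{seo} prove an $O(t)$ bias and a minimax squared risk of order $(mt^{d/2})^{-1}$ for the FLIPD field. They assume positive reach, let constants depend on both dimensions, and name stratified supports as a direction for future work. These results concern a prescribed scale on a regular support. We remove both restrictions and determine the joint dependence on dimension and confidence.

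\medskip\noindent\textbf{Singular supports.}\quad
Brosse and Dalalyan~\cite{brosse} derive small-scale expansions of the population heat field on a manifold with corners. Martinez, Tang and Lin~\cite{martinez} prove consistency of a score-based dimension estimator at regular points of a stratified space. Boricaud and Buet~\cite{boricaud} estimate varifolds from samples without a reach bound. Our bounds concern the empirical heat dimension, are non-asymptotic, and hold at and near singular points.

\medskip\noindent\textbf{Monotonicity formulas.}\quad
Lemma~\ref{lem:identity} is a weighted form of the computations of Allard~\cite{allard} and Huisken~\cite{huisken}; see also~\cite{cm}. Charging a boundary by the solid angle it subtends follows Ekholm, White and Wienholtz~\cite{eww}. Related square integrals over scales characterize uniform rectifiability~\cite{cglt}. These geometric ideas are classical. Our contribution is to use them to control both the bias and the tails of a dimension estimator.

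\medskip\noindent\textbf{Kernel sums in high dimension.}\quad
Sums of random exponentials obey a law of large numbers before they obey a central limit theorem~\cite{bbm}. The effect is known in importance sampling~\cite{cd} and in kernel density estimation~\cite{biroli}. Theorem~\ref{thm:loo} is a non-asymptotic instance for the heat dimension. Our union bound over windows of scales is the usual peeling argument for iterated-logarithm bounds~\cite{dr}.

\section{Heat Dimension on Singular Sets}\label{sec:results}

\subsection{Overview}

Let $M$ be a finite disjoint union of compact connected manifolds of dimensions at least one, possibly with boundary and corners. We call them \emph{pieces}. Let $f:M\to\R^n$ be a $C^2$ immersion. It need not be injective, so the pieces may cross, touch or be glued. Integrals over $M$ and $\partial M$ use the induced volume on each piece and face. Let $p>0$ be a $C^2$ probability density on $M$, and let $\nu$ be the image of this law under $f$.

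Fix $x\in f(M)$ and $m\ge2$, put $x_1=x$, and draw $x_2,\dots,x_m$ independently from $\nu$. The target $d$ is the least dimension of a piece whose image contains $x$. On $M$ write $z=f-x$ and $u=\|z\|^2/4t$, and define
\[
Z(t)=\int_Mpe^{-u},\qquad \mu(t)=(m-1)Z(t),\qquad
\Theta(t)=\frac{Z(t)}{(4\pi t)^{d/2}},\qquad D(t)=\frac{2tZ'(t)}{Z(t)} .
\]
Thus $\mu(t)=\E W(t)$ is the expected kernel mass and $D$ is the population heat dimension. The bias is $\beta(t)=|D(t)-d|$. From here on, $c$ and $C$ denote positive \emph{absolute} constants, which may change from line to line. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Geometric Parameters}

\noindent\textbf{Curvature.}\quad
Let $H=\Delta_Mf$ be the mean curvature vector. Put
\[
K=\sup_M\Bigl(\tfrac12\|H\|^2+2|\Delta_Mp|/p\Bigr),
\]
and fix a largest scale $T>0$ with $KT\le1$.

\medskip\noindent\textbf{Crowding.}\quad
Put $\theta=\inf_{0<t\le T}\Theta(t)$ and $V=\Theta(T)/\theta$. Roughly, $V$ counts the sheets visible from $x$ at scale $T$. Since $Z\le1$, we always have $1\le V\le\theta^{-1}(4\pi T)^{-d/2}$.

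\medskip\noindent\textbf{Outflow.}\quad
Let $\eta$ be the outer unit conormal on $\partial M$, and let $\dim$ be the function on $M$ giving the dimension of each piece. Put
\[
F(t)=\int_{\partial M}\bigl(p\langle\eta,z\rangle+2t\,\partial_\eta p\bigr)e^{-u}+\int_M(d-\dim)\,pe^{-u},
\qquad
b=\frac1\theta\int_0^T\frac{F(t)_+}{(4\pi t)^{d/2}}\,\frac{dt}{2t}.
\]
For any union of closed immersed $d$-manifolds, $F=0$ and $b=0$. The same holds when $d$-dimensional pieces are glued along all their faces with $\sum p\eta=0$ and $\sum\partial_\eta p=0$, as in a uniformly sampled soap-bubble cluster. In general, Lemma~\ref{lem:finite} shows that $\theta>0$ and $b<\infty$.

\subsection{Finite-Sample Guarantee}

\paragraph{Informal statement.}
Above the sampling scale, the heat dimension is within $\varepsilon$ of $d$, up to sampling error, outside a set of scales of logarithmic length $O((1+b+\log V)/\varepsilon)$. The sampling error is
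\begin{equation}\label{eq:r}
r_b(\mu,\ell)=
\underbrace{d\,2^{-d/4}\sqrt{\frac{(1+b)\ell}{\mu}}}_{\text{Gaussian fluctuation}}
+\underbrace{\frac{\ell}{\mu\log(2d)}}_{\text{rare close neighbors}}
+\underbrace{\frac d\mu}_{\text{self-point}} .
\end{equation}

\begin{theorem}[Heat dimension without reach]\label{thm:main}
In the setting above, let $\delta\in(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Put $\ell_t=\log(2/\delta)+\log\log\bigl(16+(1+b)\mu(t)\bigr)$ and $r(t)=r_b(\mu(t),\ell_t)$. With probability at least $1-\delta$, simultaneously for all $t\le T$ with $r(t)\le cd$,
\[
|\dht(x,t)-d|\le2\beta(t)+Cr(t).
\]
If $b=0$, then on the same event and at the same scales, $\dht(x,t)\ge d-Kt-Cr(t)$. For a single prescribed $t$, one may take $\ell_t=\log(2/\delta)$.
\item The total bias satisfies
\[
2\log V\le\int_0^T\beta(t)\,\frac{dt}t\le2\log V+4b+2KT .
\]
\item Let $z^\perp$ be the component of $z$ normal to $M$, and let $\tau>0$ satisfy $\|z^\perp\|\le\|z\|^2/2\tau$ on $M$. Then for $t\le T/2$,
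\[
\beta(t)\le3Kt+\frac{100\,t}{\tau^2}\Bigl(d+\log\bigl((1+b)V\bigr)\Bigr)^2+\frac{|F(t)|}{Z(t)} .
\]
\end{enumerate}
\end{theorem}

By (b), the scales with $\beta(t)>\varepsilon$ have $dt/t$-measure at most $(2\log V+4b+2)/\varepsilon$. This bound does not depend on $m$, while the logarithmic length of the window in (a) grows like $(2/d)\log m$.

The condition in (c) involves only the point $x$, and some $\tau>0$ satisfies it at every $x$ (Lemma~\ref{lem:finite}). Hence the bias is $O(t)$ whenever $F=0$, even at a crossing or a junction, and it is $O(\sqrt t)$ at each fixed point in general. To cover all points of an i.i.d.\ cloud, condition on each in turn and replace $\delta$ by $\delta/m$.

\begin{corollary}[The smooth case]\label{cor:old}
Theorem~\ref{thm:main} implies \eqref{eq:old}, with $C_0$ and $C_2$ absolute and $C_3=Cd$. Moreover, the last two terms of \eqref{eq:old} may be replaced by $Cr_0(\mu_0,\ell)$.
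\end{corollary}

\subsection{Sharpness and the Self-Point}

The sampling error $r_0$ occurs at every point of every set in our class, in particular on every manifold covered by \eqref{eq:old}.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There are absolute constants $c,\delta_0>0$ with the following property. Fix $M,f,p,x$ as above, $\delta\in(0,\delta_0]$, $\ell=\log(2/\delta)$, and $\mu>0$ with $r_0(\mu,\ell)\le cd$. For large $m$ define $t_m$ by $(m-1)Z(t_m)=\mu$. Then $\beta(t_m)\to0$, but for all sufficiently large $m$,
\[
\PP\bigl(d-\dht(x,t_m)\ge c\,r_0(\mu,\ell)\bigr)\ge\delta .
\]
\end{theorem}

Solving $r_0=\varepsilon$ gives, up to absolute constants,
\[
\mu\asymp\frac d\varepsilon+\frac{\ell}{\varepsilon\log(2d)}+\frac{d^2\,2^{-d/2}\,\ell}{\varepsilon^2}.
\]
For fixed $\varepsilon$ and $\delta$ and large $d$, the self-point is therefore the main source of error. It can be removed by using $d^\circ(x,t)=2\sum_{j\ge2}u_je^{-u_j}/W(t)$.

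\begin{theorem}[Deleting the self-point]\label{thm:loo}
Fix $t\le T$ and $\varepsilon,\delta\in(0,1)$, and put $\Lambda=\log\bigl(1728(1+b)d^2/(\varepsilon^2\delta)\bigr)$. If
\[
\log\mu(t)\ge-d/2+\sqrt{d\Lambda}+\Lambda,
\]
then $|d^\circ(x,t)-d|\le2\beta(t)+\varepsilon$ with probability at least $1-\delta$. Conversely, for all $m$ and $t$,
\[
\PP\bigl(d^\circ(x,t)\le d+1\bigr)\le e^{(d+1)/2}\mu(t).
\]
\end{theorem}

For fixed $\varepsilon,\delta,b$, the threshold is thus $\log\mu=-d/2+O(\sqrt{d\log(2d)})$. In contrast, $\E\,\dht\le\mu D$, so at a scale of small bias the original statistic needs $\mu\ge c$. At such a scale, deleting one term divides the required sample size by $e^{d/2-o(d)}$.

\subsection{Scale Choice}

The exceptional scales are unknown. When $b=0$, however, the population heat dimension never falls below $d-Kt$, so it suffices to take a minimum. For a threshold $N\ge1$ define
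\[
\widehat d=\min\{\dht(x,t):\ t\le T,\ W(t)\ge N\}.
\]

\begin{corollary}[Data-driven scale]\label{cor:select}
Suppose $b=0$. Put $\mu_*=(m-1)\theta(4\pi T)^{d/2}$ and $\bar r=r_0\bigl(N,\log(2/\delta)+\log\log(16+N)\bigr)$. If $\bar r\le cd$ and $\mu_*>2N$, then with probability at least $1-\delta$ the estimator is defined and
\[
-KT-C\bar r\le\widehat d-d\le\frac{2d\,(\log V+KT)}{\log(\mu_*/2N)}+C\bar r .
\]
In particular, $\widehat d$ rounds to $d$ on this event if $KT\le1/4$, $N\ge C(d+\log(2/\delta))$ and $\mu_*\ge2N(eV)^{8d}$.
\end{corollary}

\section{Examples}

\subsection{Two Model Geometries}

\noindent\textbf{Nearby sheets.}\quad
Take a closed embedded $d$-manifold $M_0\subset\R^n$ with a fixed density, and split its mass equally between the two sheets of $M_0\times\{0,h\}\subset\R^{n+1}$. A subscript $0$ marks quantities for $M_0$. With $v=h^2/4t$,
\[
Z=\tfrac12(1+e^{-v})Z_0,\qquad D=D_0+\frac{2v}{e^v+1}.
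\]
The reach is at most $h/2$. But $K=K_0$, $b=0$, $\theta\ge\theta_0/2$ and $V\le2V_0$, so Theorem~\ref{thm:main}(a,b) and Corollary~\ref{cor:select} hold uniformly in $h$. At $t=h^2/4$, the bias tends to $2/(e+1)>1/2$ as $h\to0$. Exceptional scales are therefore unavoidable once reach is dropped.

\medskip\noindent\textbf{Skeletons and meshes.}\quad
Let the pieces be flat $d$-simplices with constant densities $p_i$, in arbitrary position. This covers polygonal neuron skeletons and triangle meshes. Then $K=0$, and
\[
V\le\theta^{-1}\sum\nolimits_ip_i,\qquad b\le\theta^{-1}\sum\nolimits_ip_i .
\]
The first bound holds because a $d$-plane has normalized Gaussian mass at most one. For the second, use
\[
\int_0^\infty(4\pi t)^{-d/2}e^{-\|z\|^2/4t}\,\frac{dt}{2t}=\frac{\|z\|^{-d}}{|S^{d-1}|}.
\]
Simplex $i$ then contributes at most $p_i|S^{d-1}|^{-1}\int\langle\eta,z\rangle_+\|z\|^{-d}$ to $b\theta$, where the integral is over its boundary. Projecting $x$ onto the plane of the simplex preserves $\langle\eta,z\rangle$ and does not increase $\|z\|$. The integral becomes the solid angle of the rays from that projection which exit the simplex. By convexity each ray exits at most once, so it is at most $|S^{d-1}|$.

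\subsection{Discussion}

Theorem~\ref{thm:lower} concerns the heat dimension itself and is not a minimax bound over all estimators. We do not claim optimality for the dependence on $b$, for the iterated logarithm, or for the pointwise bound (c). The outflow can be large when $x$ is close to a piece of lower dimension, as expected, since that piece then dominates the kernel over many scales. All samples are assumed free of ambient noise.

\section{Conclusion}

Reach guarantees a small bias at every small scale, but mean curvature, crowding and outflow already guarantee it outside a set of scales of bounded logarithmic length. The monotonicity behind this fact also determines the sampling error, up to absolute constants when there is no outflow. Corresponding bounds for noisy samples, and for the log-Hessian spectrum of~\cite{hfs}, are natural next steps.

\appendix
\section*{Appendix}
\section{Heat Dimension: Details and Proofs}\label{app:proofs}

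Throughout, $a=d/2$ and $B=1+b$. We write $\E_t$ and $\PP_t$ for the probability law on $M$ with density $pe^{-u}/Z(t)$. Differentiating under the integral gives
\begin{equation}\label{eq:D}
D(t)=2\E_tu,\qquad D(t)-d=2t\,\partial_t\log\Theta(t).
\end{equation}

\subsection{Local Geometry and Monotonicity}

\begin{lemma}[Finiteness]\label{lem:finite}
At every $x\in f(M)$, the ratio $\nu(\{y:\|y-x\|\le\rho\})/\rho^d$ has a finite positive limit as $\rho\to0$, and $F(t)/Z(t)=O(\sqrt t)$ as $t\to0$. Moreover $\theta>0$, $b<\infty$, and some $\tau>0$ satisfies $\|z^\perp\|\le\|z\|^2/2\tau$ on $M$. Implied constants in this lemma depend on $M,f,p,x$.
\end{lemma}

\begin{proof}
Since $f$ is an immersion of a compact space, $x$ has finitely many preimages. Around each, take a small corner chart centered there on which $f$ is bi-Lipschitz. Outside these charts, $\|z\|$ is bounded below.

Rescaling a chart of dimension $k\ge d$ shows that its contribution to the mass of the ball is asymptotic to a positive multiple of $\rho^k$. This proves the first claim. It also gives $Z(t)\asymp t^{d/2}$, and hence $\theta>0$.

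At a point $y$ of such a chart, Taylor's formula gives $z=df_y(y)+O(\|z\|^2)$. The vector $df_y(y)$ is tangent to $M$, and it is tangent to any boundary face containing $y$, because faces are linear in the chart. So $\|z^\perp\|$ and $|\langle\eta,z\rangle|$ are $O(\|z\|^2)$, which provides $\tau$. The chart contributes $O(t\cdot t^{(k-1)/2})$ to the boundary integral in $F$ and $O((k-d)t^{k/2})$ to the other integral. The rest of $M$ contributes an exponentially small amount. Thus $F(t)=O(t^{(d+1)/2})$, which gives the remaining claims.
\end{proof}

\begin{lemma}[Monotonicity]\label{lem:identity}
For all $t>0$,
\begin{equation}\label{eq:identity}
D(t)-d=\E_t\frac{\|z^\perp+tH\|^2}{2t}+t\,\E_t\Bigl[\frac{2\Delta_Mp}p-\frac{\|H\|^2}2\Bigr]-\frac{F(t)}{Z(t)} .
\end{equation}
Consequently,
\begin{align}
D(t)&\ge d-Kt-F(t)_+/Z(t),\label{eq:onesided}\\
\Theta(s)&\le\sqrt e\,B\,\Theta(t)\qquad\text{for }0<s\le t\le T.\label{eq:growth}
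\end{align}
\end{lemma}

\begin{proof}
Put $w=e^{-u}$ and $z^\top=z-z^\perp$, so that $\nabla_Mw=-wz^\top/2t$. For a $C^1$ field $Y:M\to\R^n$, the divergence theorem reads
\[
\int_M\operatorname{div}_MY=-\int_M\langle H,Y\rangle+\int_{\partial M}\langle\eta,Y\rangle .
\]
Taking $Y=pwz$ gives
\[
\int_Mpw\frac{\|z^\top\|^2}{2t}=\int_Mpw\bigl(\dim+\langle H,z\rangle\bigr)+\int_Mw\langle\nabla_Mp,z\rangle-\int_{\partial M}pw\langle\eta,z\rangle .
\]
By Green's formula,
\[
\int_Mw\langle\nabla_Mp,z\rangle=-2t\int_M\langle\nabla_Mp,\nabla_Mw\rangle=2t\int_Mw\,\Delta_Mp-2t\int_{\partial M}w\,\partial_\eta p .
\]
Substitute this and add $\int_Mpw\|z^\perp\|^2/2t$ to both sides. The left side becomes $DZ$. Since $H$ is normal,
\[
\frac{\|z^\perp\|^2}{2t}+\langle H,z\rangle=\frac{\|z^\perp+tH\|^2}{2t}-\frac{t\|H\|^2}2 .
\]
This proves \eqref{eq:identity}, and dropping the square gives \eqref{eq:onesided}.

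By \eqref{eq:D}, \eqref{eq:onesided} and $KT\le1$, for $t\le T$,
\[
\bigl(e^{Kt/2}\Theta\bigr)'=e^{Kt/2}\Theta\,\frac{D-d+Kt}{2t}\ge-\sqrt e\,\frac{F_+}{2t(4\pi t)^a}.
\]
Integrating from $s$ to $t$ gives $\Theta(s)\le\sqrt e\,(\Theta(t)+b\theta)\le\sqrt e\,B\,\Theta(t)$.
\end{proof}

\subsection{Bias Across Scales}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By \eqref{eq:D},
\[
\int_s^T(D-d)\,\frac{dt}t=2\log\frac{\Theta(T)}{\Theta(s)} .
\]
The supremum of the right side over $s\in(0,T]$ is $2\log V$, which proves the lower bound. By \eqref{eq:onesided} and $Z\ge\theta(4\pi t)^a$,
\[
\int_0^T(d-D)_+\,\frac{dt}t\le KT+2b .
\]
Now integrate $\beta=(D-d)+2(d-D)_+$ over $[s,T]$ and let $s\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The hypothesis says that $\|z^\perp\|\le2tu/\tau$. Hence
\[
\frac{\|z^\perp+tH\|^2}{2t}\le\frac{\|z^\perp\|^2}t+t\|H\|^2\le\frac{4tu^2}{\tau^2}+2Kt,
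\]
and \eqref{eq:identity} gives $\beta\le3Kt+4t\tau^{-2}\E_tu^2+|F|/Z$. Since $2t\le T$, \eqref{eq:growth} gives
\[
\E_te^{u/2}=\frac{Z(2t)}{Z(t)}=2^a\,\frac{\Theta(2t)}{\Theta(t)}\le2^a\sqrt e\,BV .
\]
With $v_0=d\log2+1+2\log(BV)$, Markov's inequality yields $\PP_t(u>v_0+v)\le e^{-v/2}$ for $v\ge0$. Therefore $(\E_tu^2)^{1/2}\le v_0+\sqrt8\le5(d+\log(BV))$.
\end{proof}

\subsection{Sampling Error}

Call a continuous function $g$ on $[0,\infty)$ \emph{admissible} if $|g(u)|\le e^{-(1-1/(2d))u}$, and put
\[
\Phi_g(t)=\sum_{j\ge2}\bigl(g(u_j)-\E g(u_j)\bigr).
\]
For real $q\ge1+1/d$, the number $q'=q(1-1/(2d))$ is at least one. Also $(1-1/(2d))^{-a}\le\sqrt2$ by Bernoulli's inequality. So for admissible $g$ and $t\le T$, \eqref{eq:growth} gives
\begin{equation}\label{eq:moments}
(m-1)\,\E|g(u_2)|^q\le\mu(t/q')\le\sqrt e\,B\,(q')^{-a}\mu(t)\le3B\mu(t)\,q^{-a}.
\end{equation}
Boundedness of the summands alone would give a Gaussian moment generating function for $|\lambda|$ of order one. The decay in \eqref{eq:moments} extends this range to order $d\log(2d)$.

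\begin{lemma}[Extended Gaussian range]\label{lem:mgf}
There is an absolute $c_0>0$ such that, for admissible $g$, $t\le T$ and $|\lambda|\le\lambda_0:=c_0\,d\log(2d)$,
\[
\log\E e^{\lambda\Phi_g(t)}\le6B\mu(t)\,2^{-a}\lambda^2 .
\]
\end{lemma}

\begin{proof}
Independence, the inequality $\log y\le y-1$ and \eqref{eq:moments} give
\[
\log\E e^{\lambda\Phi_g}\le3B\mu\sum_{k\ge2}\frac{|\lambda|^k}{k!\,k^a}
=3B\mu\,2^{-a}\lambda^2\sum_{j\ge0}\frac{|\lambda|^j}{(j+2)!\,(1+j/2)^a}.
\]
For $j\ge1$ we have $(j+2)!\ge(j/e)^j$. So the $j$-th term of the last sum is at most $(e|\lambda|/\varphi_j)^j$, where
\[
\varphi_j=je^{y_j},\qquad y_j=(a/j)\log(1+j/2).
\]
If $j\ge\sqrt d$, then $\varphi_j\ge jy_j\ge a\log(1+\sqrt d/2)$. If $j<\sqrt d$, then $\varphi_j\ge jy_j^2/2\ge d^{3/2}\log^2(3/2)/8$. In both cases $\varphi_j\ge cd\log(2d)$. For small enough $c_0$, the $j$-th term is therefore at most $2^{-j}$, and the sum is at most $2$.
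\end{proof}

We use the following form of Chernoff's bound. If $\E e^{\lambda Y}\le2e^{v\lambda^2}$ for $0\le\lambda\le\lambda_0$, then the choice $\lambda=\min(\lambda_0,\sqrt{\ell/v})$ gives
\begin{equation}\label{eq:chernoff}
\PP\bigl(Y>2\sqrt{v\ell}+\ell/\lambda_0\bigr)\le2e^{-\ell}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $g_0=e^{-u}$ and $g_1=(u/d)e^{-u}$, and write $\Phi_0,\Phi_1$ for their centered sums. Both functions are admissible, because $y\le e^{y/2}$. We have $W=\mu+\Phi_0$, and by \eqref{eq:D},
\begin{equation}\label{eq:ratio}
\dht-D=\frac{2d\,\Phi_1-D\,\Phi_0-D}{1+W}.
\end{equation}

\emph{Windows of scales.} Take $c\le1$. Since $r(t)\ge d/\mu(t)$, only scales with $\mu(t)\ge1$ matter, and we may assume $\mu(T)\ge1$. The function $\mu$ is continuous and strictly increasing, with $\mu(0+)=0$. Define $t_0$ by $\mu(t_0)=1$, and for integers $i\ge0$ put
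\[
I_i=\bigl\{t\in[t_0,T]:\ i\le\log\mu(t)+d\log(t/t_0)\le i+1\bigr\}.
\]
These intervals cover $[t_0,T]$. On each, $\mu$ varies by a factor of at most $e$, and the variable $s=-d\log t$ varies by at most one. By \eqref{eq:growth}, $(t/t_0)^a\le\sqrt e\,B\mu(t)$. Hence
\begin{equation}\label{eq:index}
i\le3\log\bigl(\sqrt e\,B\mu(t)\bigr)\qquad\text{for }t\in I_i .
\end{equation}

\emph{One window.} Let $g\in\{g_0,g_1\}$. Then $\partial_s\Phi_g=\Phi_{\tilde g}$ with $\tilde g=(u/d)g'$. Explicitly, $\tilde g_0=-g_1$ and $\tilde g_1=(u/d^2-u^2/d^2)e^{-u}$. Since $y^2\le3e^{y/2}$ for $y\ge0$, the function $\tilde g/3$ is admissible. Writing $\operatorname{avg}$ for the average over $I_i$ in the variable $s$, we have
\[
Y:=\tfrac16\sup_{I_i}|\Phi_g|\le\tfrac12\operatorname{avg}|\Phi_{g/3}|+\tfrac12\operatorname{avg}|\Phi_{\tilde g/3}| .
\]
(If $I_i$ is a point, the average is the value there.) By Jensen's inequality and Lemma~\ref{lem:mgf}, $\E e^{\lambda Y}\le2e^{v\lambda^2}$ for $0\le\lambda\le\lambda_0$, with $v=6B2^{-a}\max_{I_i}\mu$.

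\emph{All windows.} Apply \eqref{eq:chernoff} to both functions on each nonempty $I_i$, with $\ell=\log(4(i+2)^2/\delta)$. The failure probabilities sum to at most $\delta$, and by \eqref{eq:index} this $\ell$ is at most $C\ell_t$ on $I_i$. So with probability at least $1-\delta$, for all $t\in[t_0,T]$,
\begin{equation}\label{eq:event}
|\Phi_0|+|\Phi_1|\le C\Bigl(\sqrt{B\mu\,2^{-a}\ell_t}+\frac{\ell_t}{d\log(2d)}\Bigr)\le\frac{C\mu\,r(t)}d .
\end{equation}
For a single $t$, Lemma~\ref{lem:mgf} and \eqref{eq:chernoff} give \eqref{eq:event} directly with $\ell_t=\log(2/\delta)$.

\emph{The ratio.} If $r(t)\le cd$ with $c$ small, then \eqref{eq:event} gives
\begin{equation}\label{eq:W}
\mu(t)/2\le W(t)\le3\mu(t)/2 .
\end{equation}
Since $1/\mu\le r/d$, \eqref{eq:ratio} now yields $|\dht-D|\le C_*(1+D/d)\,r$ with $C_*$ absolute. Decrease $c$ so that $C_*c\le1$. Using $D\le d+\beta$, we obtain $|\dht-d|\le2\beta+2C_*r$.

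If $b=0$, then $F\le0$ on $(0,T]$ by continuity, so $D\ge d-Kt$ by \eqref{eq:onesided}. Therefore
\[
\dht\ge D(1-C_*r/d)-C_*r\ge d-Kt-2C_*r.\qedhere
\]
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We take $c\le1$. The hypothesis then gives $\mu\ge1$ and $\mu\ge\ell/(d\log(2d))$. Clearly $t_m\to0$, so $\beta(t_m)\to0$ by Lemma~\ref{lem:finite} and Theorem~\ref{thm:main}(c). With $\psi(u)=(d-2u)e^{-u}$,
\begin{equation}\label{eq:G}
d-\dht=\frac{d+G^{(m)}}{1+W},\qquad G^{(m)}=\sum_{j\ge2}\psi(u_j).
\end{equation}

\emph{Poisson limit.} By Lemma~\ref{lem:finite}, at scale $t_m$ the quantity $(m-1)\PP(u_2\le v)$ tends to $\mu v^a/\Gamma(a+1)$, and it is bounded by a fixed multiple of $v^a$. For real $\xi$ put $h=e^{\mathrm i\xi\psi}-1$. Dominated convergence gives
\[
(m-1)\E h(u_2)=-\int_0^\infty h'(v)\,(m-1)\PP(u_2\le v)\,dv\longrightarrow\mu\int_0^\infty h(v)\frac{v^{a-1}}{\Gamma(a)}\,dv .
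\]
So the characteristic functions converge, and $G^{(m)}$ tends in law to $G_\mu$, the sum of $\psi$ over a Poisson process of intensity $\mu v^{a-1}dv/\Gamma(a)$.

\emph{Two basic events.} This step applies to any $\mu\ge1$. Let $\gamma$ have the Gamma law of shape $a$ and scale one. The $k$-th cumulant of $G_\mu$ is $\kappa_k=\mu k^{-a}\E(d-2\gamma/k)^k$. In particular,
\[
\kappa_1=0,\qquad\kappa_2=\mu\,2^{-a}a(a+1),\qquad\kappa_4\le C\mu\,4^{-a}d^4\le C\kappa_2^2 .
\]
A centered variable $Y$ with $\E Y^4\le C(\E Y^2)^2$ has $\E Y_+=\frac12\E|Y|\ge c\|Y\|_2$, by H\"older's inequality. The Paley--Zygmund inequality for $Y_+$ then gives $\PP(Y\ge c\|Y\|_2)\ge c$. Since $\E G_\mu^4=\kappa_4+3\kappa_2^2$, we obtain
\begin{equation}\label{eq:alpha}
\PP\bigl(G_\mu\ge cd\,2^{-d/4}\sqrt\mu\bigr)\ge c .
\end{equation}

Next, split off an independent Poisson process of intensity $v^{a-1}dv/(8\Gamma(a))$ on $(0,1/4]$. Its total mass $q=4^{-a}/(8\Gamma(a+1))$ satisfies $e^{-Cd\log(2d)}\le q\le1/12$. On this interval $d/3\le\psi\le d$, so with probability at least $q/2$ this process contributes at least $d/3$. The contribution of the remaining process has mean at least $-d/12$, variance at least $7\kappa_2/8$, and fourth cumulant at most $\kappa_4$. By the preceding argument it exceeds its mean with probability at least $c$. Therefore
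\begin{equation}\label{eq:beta}
\PP(G_\mu\ge d/4)\ge e^{-Cd\log(2d)} .
\end{equation}

\emph{Amplification.} The variable $G_\mu$ is a sum of $j$ independent copies of $G_{\mu/j}$. Apply \eqref{eq:alpha} or \eqref{eq:beta} to each copy. For some absolute $A\ge1$ and all integers $1\le j\le\mu$,
\[
\PP\bigl(G_\mu\ge cd\,2^{-d/4}\sqrt{j\mu}\bigr)\ge e^{-Aj},\qquad
\PP(G_\mu\ge jd/4)\ge e^{-Ajd\log(2d)} .
\]
Choose $\delta_0$ so that $\ell\ge2A$ and $e^{-\ell/2}\ge3\delta$. Use the first inequality with $j=\lfloor\min(\ell/2A,\mu)\rfloor\ge1$, and the second with $j=\lfloor\ell/(2Ad\log(2d))\rfloor\le\mu$. If the latter integer is zero, use $\PP(G_\mu\ge0)\ge3\delta$, which follows from the first inequality. We find that $\PP(d+G_\mu\ge y)\ge3\delta$ for both
\[
y=d+cd\,2^{-d/4}\sqrt{\mu\min(\ell,\mu)}\qquad\text{and}\qquad y=\frac{\ell}{8A\log(2d)} .
\]
The larger of these numbers is at least $c\mu\,r_0(\mu,\ell)$. This is immediate if $\ell\le\mu$. If $\ell>\mu$, it follows from $d\,2^{-d/4}\sqrt{\mu\ell}\le d\,2^{-d/4}\ell\le C\ell/\log(2d)$.

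\emph{Conclusion.} After halving $c$, convergence in law gives $\PP(d+G^{(m)}>c\mu r_0)\ge2\delta$ for large $m$. Now apply the single-scale form of \eqref{eq:W} with $T=t_m$. For large $m$ this choice has $KT\le1$, and $b\le1$ by Lemma~\ref{lem:finite}, so $r_b\le\sqrt2\,r_0$. If the constant in the hypothesis is small enough, then $1+W\le3\mu$ with probability at least $1-\delta$. Both events hold with probability at least $\delta$, and \eqref{eq:G} completes the proof.
\end{proof}

\subsection{Deleting the Self-Point}

\begin{proof}[Proof of Theorem~\ref{thm:loo}]
The von Bahr--Esseen inequality~\cite{vbe} states that $\E|\sum Y_j|^q\le2\sum\E|Y_j|^q$ for independent centered $Y_j$ and $1\le q\le2$. Take $s=\min(1,2\sqrt{\Lambda/d})$ and $q=1+s$, so that $1+1/d\le q\le2$. Centering costs a factor of at most $2^q\le4$. Hence \eqref{eq:moments} gives $\E|\Phi_i|^q\le24B\mu q^{-a}$ for $i=0,1$.

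Put $\zeta=\varepsilon/(6d)$. By Markov's inequality and $\log q\ge s-s^2/2$,
\[
\PP(|\Phi_i|>\zeta\mu)\le24B\zeta^{-2}\exp\bigl(-s(\log\mu+a)+ds^2/4\bigr).
\]
If $s=2\sqrt{\Lambda/d}$, the exponent is at most $-2\Lambda+\Lambda$. Otherwise $s=1$ and $d\le4\Lambda$, and the exponent is at most $-\sqrt{d\Lambda}-\Lambda+d/4\le-\Lambda$. So each of the two probabilities is at most $24B\zeta^{-2}e^{-\Lambda}=\delta/2$. Outside these events,
\[
|d^\circ-D|=\frac{|2d\,\Phi_1-D\,\Phi_0|}W\le2(3d+\beta)\zeta\le\varepsilon+\beta .
\]

For the converse, $d^\circ\ge2\min_{j\ge2}u_j$. Thus $d^\circ\le d+1$ forces $W\ge e^{-(d+1)/2}$, and Markov's inequality applies.
\end{proof}

\subsection{Smooth Manifolds and Scale Choice}

\begin{proof}[Proof of Corollary~\ref{cor:old}]
Here $F=0$ and $b=0$. We use three standard consequences of reach at least $\tau$ (\cite[Theorems 4.8 and 4.18]{federer}, \cite[Proposition 6.1]{nsw}). First, $\|z^\perp\|\le\|z\|^2/2\tau$. Second, the second fundamental form has operator norm at most $1/\tau$. Third, $(y,v)\mapsto y+v$ is injective on normal vectors of length less than $\tau$.

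In particular, $K\le d^2/(2\tau^2)+2dL^2p_{\max}/p_{\min}$. Choose $T=c'(\tau^{-1}+L)^{-2}$, with $c'$ depending only on $d$ and $p_{\max}/p_{\min}$, so that $KT\le1$ and $\rho:=\sqrt T\le\tau/2$. Since $\Theta(0+)=p(x)$, \eqref{eq:growth} gives $\theta\ge e^{-1/2}p(x)$. Hence $\mu(t)\ge e^{-1/2}\mu_0$ for $t\le T$.

To bound $V$, let $M_R$ be the part of $M$ within distance $R$ of $x$. The normal tube of radius $\rho$ over $M_R$ lies in a ball of radius $R+\rho$. Its parametrization is injective, with Jacobian at least $2^{-d}$. So $\operatorname{vol}(M_R)\le C_n\rho^d(1+R/\rho)^n$, where $C_n$ denotes constants depending only on $n$. Then
\[
Z(T)\le p_{\max}\int_0^\infty\operatorname{vol}(M_{2\rho\sqrt v})\,e^{-v}\,dv\le C_np_{\max}T^{d/2},
\]
and $V\le C_np_{\max}/p_{\min}$. For $t\le T/2$, Theorem~\ref{thm:main}(c) now bounds $2\beta(t)$ by the first term of \eqref{eq:old}.

Finally, if $\mu_0\ge C_0\ell$ with $C_0$ a large absolute constant, then
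\[
r_0(\mu(t),\ell)\le\sqrt e\,r_0(\mu_0,\ell)\le C\sqrt{\ell/\mu_0}+Cd/\mu_0\le cd .
\]
The single-scale form of Theorem~\ref{thm:main}(a) gives both claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
The function $y\mapsto\log(2/\delta)+\log\log(16+y)$ is positive, increasing and concave on $[0,\infty)$, so its ratio to $y$ decreases. Hence $r(t)\le2\bar r$ whenever $\mu(t)\ge N/2$. Work on the event \eqref{eq:event}. For small enough $c$, Theorem~\ref{thm:main}(a) and \eqref{eq:W} hold at all such $t\le T$.

We have $\mu(T)\ge\mu_*>2N$. At the scale where $\mu=N/2$, \eqref{eq:W} gives $W<N$. Since $W$ is increasing, every scale in the definition of $\widehat d$ has $\mu\ge N/2$. The one-sided bound in Theorem~\ref{thm:main}(a) then gives $\widehat d\ge d-KT-C\bar r$.

Define $t_1<T$ by $(m-1)\theta(4\pi t_1)^a=2N$. On $[t_1,T]$ we have $\mu\ge2N$, and hence $W\ge N$. This interval has logarithmic length $(2/d)\log(\mu_*/2N)$. By Theorem~\ref{thm:main}(b), it contains a scale with
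\[
\beta(t)\le\frac{d\,(\log V+KT)}{\log(\mu_*/2N)} .
\]
Theorem~\ref{thm:main}(a) at that scale gives the upper bound.

Under the final hypotheses, $\bar r\le cd$ and $C\bar r\le1/8$, because $d\,2^{-d/4}$ is bounded. The other term on each side is at most $1/4$ in absolute value. So $|\widehat d-d|\le3/8$.
\end{proof}

\end{document}
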